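# Lattice Polyhedra and the Limits of the Maximal Chain Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract** Fujishige and Peis reduced lattice polyhedra of modular characteristic to submodular flows. Their reduction reads the digraph off an arbitrary maximal chain of the lattice. We show that such a chain does not suffice for efficient optimization. If lattice elements are named by their rows and the right-hand side is given by a value oracle, then linear optimization in $n$ variables requires $\Omega(2^n)$ evaluations, even when the whole matrix is known as well. For lattices with distinct rows, we determine the amount of missing information up to a factor $2+o(1)$. The reduction can be completed in polynomial time with $2n\log_2 n+O(n)$ comparisons of lattice elements. Conversely, any information about the lattice that is independent of the right-hand side and the objective, and that makes polynomially many evaluations sufficient, needs $(1-o(1))\,n\log_2 n$ bits in addition to the chain.

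## 1 Introduction

Many problems in combinatorial optimization can be written as

$$\max\{w^Tx \mid Ax\le f,\ c\le x\le d\}, \tag{LP}$$

where $A$ is a $\{-1,0,1\}$-matrix with $n$ columns and exponentially many rows. Integrality of such a program is usually proved by uncrossing. For this it is enough that a suitable lattice order on the rows exists. An algorithm may also need access to that order, and we ask how much access it needs.

### 1.1 Lattice polyhedra

Lattice polyhedra go back to Hoffman and Schwartz [10] and, for signed matrices, to Gröflin and Hoffman [8]. We are concerned with the following class.

**Definition 1** Let $(L,\preceq,\wedge,\vee)$ be a finite lattice and $E$ a set of $n$ columns. Let $A$ have one row $\chi(i)\in\{-1,0,1\}^E$ for each $i\in L$. Suppose that, for all $i,j,l\in L$ and $e\in E$,

- (C1) $i\prec j\prec l$ and $\chi(i)_e=\chi(l)_e\ne0$ imply $\chi(j)_e=\chi(i)_e$;
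- (C2) $i\prec j$ implies $\chi(i)_e\,\chi(j)_e\ge0$;
- (C3) $\chi(i)+\chi(j)=\chi(i\wedge j)+\chi(i\vee j)$.

If $f:L\to\mathbb R$ is submodular, the feasible region of (LP) is a *lattice polyhedron of modular characteristic*.

As in [7], we assume that $\chi$ and $f$ vanish at the least element $m$ and the greatest element $M$, and that $A$ has no zero column.

For a digraph $G=(V,E)$ and $S\subseteq V$, the *cut* $\delta(S)\in\{-1,0,1\}^E$ is $1$ on the arcs leaving $S$, $-1$ on the arcs entering $S$, and $0$ elsewhere. Thus $\delta(S)=\sum_{v\in S}\delta(\{v\})$. An *ideal* of a poset is a downward closed subset.

**Theorem 1 ([7, Theorems 2 and 3])** *Suppose that (C1)–(C3) hold and that*

$$\chi(i)\ne\chi(j)\quad\text{whenever } j \text{ covers } i. \tag{$*$}$$

*Then $L$ is distributive, so it can be identified with the lattice of ideals of its poset $V$ of join-irreducible elements. There is a digraph $G=(V,E)$ with $\chi(I)=\delta(I)$ for every ideal $I$.*

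The polyhedron is therefore an Edmonds-Giles polyhedron [5]. Schrijver [13] had obtained this for distributive lattices by locating the join-irreducible elements. Fujishige and Peis observed that any maximal chain yields $G$. Indeed, such a chain consists of sets $P_t=\{p_1,\dots,p_t\}$, $t=0,\dots,|V|$, and

$$\delta(\{p_t\})=\chi(P_t)-\chi(P_{t-1}).$$

They present this weak oracle as an advantage over Schrijver's reduction, and conclude that submodular flow algorithms apply. They also raise the question of the appropriate oracle for lattice polyhedra.

*Our contribution.* A submodular flow algorithm needs the family of ideals as well as the digraph. We show that this family cannot be recovered from an arbitrary chain, and that no other algorithm avoids the difficulty. Theorem 1 itself is not affected.

Our results concern lattices with distinct rows, apart from $\chi(m)=\chi(M)$, where $f$ is evaluated by submitting a row to an oracle.

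1. Given $A$ and an arbitrary maximal chain, solving (LP) requires $\Omega(2^n)$ evaluations, even with randomization (Theorem 2). This is optimal up to a factor $O(n)$. The data of Schrijver's reduction, in contrast, give a polynomial algorithm (Observation 2).
2. Suppose further information about the lattice is supplied, independently of $f$ and $w$, after which $q\ge n$ evaluations suffice. Then it has at least $n\log(n/\log q)-7n$ bits (Theorem 3).
3. Given an arbitrary maximal chain, the order can be recovered in polynomial time with $O(n^2)$ evaluations and $2n\log n+O(n)$ comparisons (Theorem 4). If $G$ is connected, no comparison is needed.

Thus order comparisons complete the reduction, and no other oracle for the lattice can do so with asymptotically fewer than half as many bits. All logarithms are binary.

## 2 Preliminaries and Definitions

We write $S+v$ and $S-v$ for adding and deleting an element, and $[\,\cdot\,]$ for the truth value of a statement. A lattice is always understood together with its rows.

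*Simple lattices.* We call $L$ *simple* if it satisfies (C1)–(C3) and distinct elements have distinct rows, with the sole exception of $m$ and $M$. Simple lattices satisfy $(*)$, so Theorem 1 applies. By $(*)$, the digraph $G$ has no isolated vertex. Hence $N:=|V|\le 2n$, and the number $\gamma$ of weak components of $G$ is at most $n$.

*Oracles.* Following [7], we name lattice elements by their rows. An *evaluation* submits a vector $z$ and returns the value of $f$ at the row $z$, or reports that $z$ is not a row. A *comparison* submits two nonzero rows and tells whether the first is below the second. Every algorithm receives $w,c,d$ and the ordered list of rows of one maximal chain, which it does not choose. Randomized algorithms must be correct with probability at least $2/3$ on every instance.

Once the order on $V$ is known, one can recognize ideals and evaluate $f$ on them. Then (LP) is an ordinary submodular flow problem, solvable in polynomial time (see, e.g., [6]). The obstacle to learning the order is that $\delta(S)$ may be a row although $S$ is not an ideal.

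*Closed sets and convex sets.* A set $U\subseteq V$ is *closed* if it is a union of components of $G$. It is *convex* if $u\prec v\prec u'$ and $u,u'\in U$ imply $v\in U$. The difference of two ideals is convex.

**Observation 1** *Let $L$ be simple.*

(a) *Only $\emptyset$ and $V$ are both closed and convex.*

(b) *We have $|L|\le2^{n+1}$. Given $G$, all rows and their values can be listed with $O(n2^n)$ evaluations.*

(c) *Given $G$, an ideal $W\ne V$ with its induced order, and a vector $z$, one can decide in polynomial time whether some ideal $I\subseteq W$ has $\delta(I)=z$. If so, $I$ is unique and can be found in polynomial time.*

*Proof* (a) Let $U\neq\emptyset$ be closed and convex, and let $I$ be the ideal it generates. Then $I\setminus U$ is a different ideal with the same cut. Simplicity forces $U=V$.

(b) Suppose the cuts of two ideals $I,J$ have the same support. Then no arc has exactly one end in $(I\cup J)\setminus(I\cap J)$. This set is closed and convex, so $J=I$ or $J=V\setminus I$. Hence each support occurs at most twice. Every ideal is reached from $\emptyset$ through ideals by adding one vertex at a time. It therefore suffices to start from the zero row and evaluate $z+\delta(\{v\})$ for each row $z$ found and each $v\in V$.

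(c) The conditions on the incidence vector of $I$ form a 2-SAT instance. Uniqueness follows from simplicity. ∎

*Schrijver's reduction.* In [13], the ends of each arc are found as elements of $L$. This produces $G$ together with the row of each vertex $p$, that is, the cut of the ideal ${\downarrow}p=\{v\mid v\preceq p\}$.

**Observation 2** *For a simple lattice, these data determine the order on $V$ in polynomial time.*

*Proof* Suppose the order is known on an ideal $W\ne V$, initially empty. For each $p\notin W$, look for an ideal $I\subseteq W$ with cut $\delta({\downarrow}p)-\delta(\{p\})$. By simplicity, such an ideal must be ${\downarrow}p-p$. It exists when $p$ is minimal outside $W$. Having found one, we know the order on the ideal $W+p$. ∎

*Related work.* When the order is known, submodular minimization on a distributive lattice is polynomial [9]. Lower bounds in that setting, such as the deterministic $\Omega(n\log n)$ bound of [3], count evaluations rather than information about the order. Unknown orders have been studied for explicitly given sums of pairwise terms, where a suitable order of the labels can be found efficiently [12].

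Hiding a single exceptional value is a standard way to prove oracle lower bounds [11]. It is also folklore that a function on the cube that is $-1$ at one point and $0$ elsewhere becomes submodular when suitable coordinates are reversed. That example does not serve here, because every maximal chain of the reordered cube ends in the hidden point. Our construction conceals the reversal from a maximal chain.

## 3 Lower bounds for the maximal chain oracle

We use the matrix of all $\{0,1\}$-vectors. It carries many simple lattices with a common maximal chain.

*Construction of the lattices.* Partition $E$ into sets $Y$ and $K$ with $|Y|=h$, $|K|=k$ and $2\le h\le k$. Let

$$V=\{e^+,e^-\mid e\in K\}\cup\{v_y\mid y\in Y\}\cup\{s\}.$$

Column $e\in K$ is the arc $(e^+,e^-)$, and column $y\in Y$ is the arc $(v_y,s)$. For a surjection $\tau:K\to Y$, take the order on $V$ generated by

$$e^+\prec v_{\tau(e)}\prec e^-\prec s\qquad(e\in K).$$

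Let $L_\tau$ be its lattice of ideals, with $\chi=\delta$. We identify $\{0,1\}$-vectors with subsets of $E$.

**Observation 3** *Each $L_\tau$ is simple, and its rows are all subsets of $E$. There is a list $\mathscr C$ of rows that is a maximal chain of every $L_\tau$.*

*Proof* The tail of each arc is below its head, so all rows are nonnegative and (C2) holds. The ideals that contain the tail but not the head form an interval, which gives (C1). Additivity of $\delta$ gives (C3).

The only ideal containing $s$ is $V$. Consider an ideal $I\ne V$ with cut $Z$. Then $v_y\in I$ exactly when $y\in Z$. For $e\in K$, the set $I\cap\{e^+,e^-\}$ must be as follows.

| | $e\notin Z$ | $e\in Z$ |
|---|---|---|
| $\tau(e)\notin Z$ | $\emptyset$ | $\{e^+\}$ |
| $\tau(e)\in Z$ | $\{e^+,e^-\}$ | $\{e^+\}$ |

Conversely, these rules define an ideal for every $Z\subseteq E$. So $\delta$ maps the ideals other than $V$ bijectively onto $2^E$.

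To obtain $\mathscr C$, add the vertices one at a time: first all $e^+$, then all $v_y$, then all $e^-$, and finally $s$, with a fixed order in each group. This is a linear extension for every $\tau$. ∎

By the table, adding $e$ to $Z$ moves up in the lattice if $\tau(e)\notin Z$, and down otherwise. The chain $\mathscr C$ changes $Z\cap K$ only while $Z\cap Y$ is $\emptyset$ or $Y$, and there all $\tau$ behave alike.

*Construction of the right-hand sides.* For $Z\subseteq E$ and $y\in Y$ put

$$f_0(Z)=k\,|Z\cap Y|-[Y\subseteq Z]\cdot|K\setminus Z|,$$

$$Z_{\tau,y}=(Y-y)\cup\tau^{-1}(y),\qquad f_{\tau,y}(Z)=f_0(Z)-[Z=Z_{\tau,y}].$$

These functions are nonnegative and vanish on the zero row. The function $f_0$ does not depend on $\tau$.

**Lemma 1** *Both $f_0$ and $f_{\tau,y}$ are submodular on $L_\tau$.*

*Proof* For $e\in K$ let $B_e=\{v_{y'}\mid y'\in Y\}+e^-$. For every ideal $I$, including $I=V$, we have

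$$f_0(\delta(I))=k\sum_{y'\in Y}\delta(I)_{y'}+k\,[s\in I]-\sum_{e\in K}[B_e\subseteq I]. \tag{1}$$

The first two terms are modular in $I$, and each term $-[B_e\subseteq I]$ is submodular. So $f_0$ is submodular.

The row $Z_{\tau,y}$ is the cut of the ideal $T=V\setminus\{v\mid v\succeq v_y\}$. Lowering the value at $T$ can only harm the submodular inequality for a pair $T,J$ with $J$ incomparable to $T$. We show that $f_0$ satisfies each such inequality with slack at least $1$.

Since $J\not\subseteq T$, we have $v_y\in J$. Since $T\not\subseteq J$, some maximal element of $T$ is missing from $J$. As $\tau$ is surjective, the maximal elements of $T$ are the vertices $e^+$ with $\tau(e)=y$ and the vertices $e^-$ with $\tau(e)\ne y$. The former lie below $v_y$ and so belong to $J$. Hence $e^-\in T\setminus J$ for some $e$.

Now $B_e$ is contained in $T\cup J$, but in neither $T$ nor $J$. Its term in (1) provides the required slack. ∎

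Let $c=0$, let $d_e=k$ for all $e\in E$, and let $w_y$ be the incidence vector of $Y-y$.

**Lemma 2** *With objective $w_y$, the optimal value of (LP) is $k(h-1)$ for $f_0$, and is smaller for $f_{\tau,y}$. Consequently, a correct algorithm run on $(L_\tau,f_0,w_y)$ evaluates $Z_{\tau,y}$ with probability at least $1/3$, whatever information it receives about $L_\tau$ alone.*

*Proof* The upper bounds $d$ give $w_y^Tx\le k(h-1)$. The point $x=kw_y$ attains this value. It is feasible for $f_0$ because $x(Z)=k|Z\cap(Y-y)|\le f_0(Z)$ for every $Z$. For $f_{\tau,y}$, the point $0$ is feasible, and every feasible $x$ satisfies

$$w_y^Tx\le x(Z_{\tau,y})\le k(h-1)-1.$$

Run the algorithm on both instances with the same random choices. The runs coincide unless $Z_{\tau,y}$ is evaluated. The output $k(h-1)$ has probability at least $2/3$ in the first run and at most $1/3$ in the second. ∎

**Theorem 2** *Let $n\ge4$. Suppose a randomized algorithm finds the optimal value of (LP) for all simple lattices with $n$ columns, given $A$ and an arbitrary maximal chain. Suppose it uses at most $q$ evaluations and at most $b$ arbitrary yes/no questions about $L$. Then*

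$$2^b\,q\ \ge\ \tfrac13\,(2^{n-2}-2).$$

*This holds even if $A$ is a $\{0,1\}$-matrix, $w$ is a unit vector, and $f$ takes values in $\{0,\dots,2n\}$.*

*Proof* Take $h=2$, fix $y\in Y$, and supply the chain $\mathscr C$. There are $2^{n-2}-2$ surjections $\tau$, and their rows $Z_{\tau,y}$ are distinct.

Fix the random choices and run the algorithm with $f_0$ and $w_y$. The run depends on $\tau$ only through the answers to the questions. So there are at most $2^b$ different runs, and together they evaluate at most $2^bq$ rows. Thus at most $2^bq$ surjections $\tau$ have $Z_{\tau,y}$ evaluated in their run. Averaging over the random choices and applying Lemma 2 gives the bound. ∎

The case $b=0$ is the maximal chain oracle. By Observation 1(b), listing the entire system is then optimal up to a factor $O(n)$. The difficulty remains when $f$ is given explicitly by a circuit.

**Corollary 1** *Let the rows be all $\{0,1\}$-vectors and let $f$ be given by a Boolean circuit. Let a list of rows be given, with the promise that it is a maximal chain of a simple lattice on which $f$ is submodular. Then (LP) has no polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.*

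*Proof* Valiant and Vazirani [14] proved that $\mathrm{NP}=\mathrm{RP}$ if unsatisfiable formulas can be distinguished in polynomial time from formulas with exactly one satisfying assignment. Let $\Phi$ be a formula of either kind, with variable set $K$. Test the two constant assignments directly. If both fail, take $Y=\{y,y'\}$ and

$$f(Z)=f_0(Z)-[\,Z\cap Y=\{y'\}\text{ and }Z\cap K\text{ satisfies }\Phi\,].$$

This function has a circuit of polynomial size. It equals $f_0$ if $\Phi$ is unsatisfiable, and some $f_{\tau,y}$ otherwise. The promise holds for $\mathscr C$, and the optimal value for $w_y$ distinguishes the two cases. ∎

### 3.1 The information needed for a reduction

The reductions in [7] and [13] depend only on the lattice, and serve all right-hand sides and objectives. We now bound the information that any such reduction must add to the chain. A *description of length $b$* is an arbitrary map that assigns a string in $\{0,1\}^b$ to each pair consisting of a simple lattice and one of its maximal chains.

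**Theorem 3** *Let $q\ge n\ge4$. Suppose a randomized algorithm finds the optimal value of (LP) for all simple lattices with $n$ columns, using at most $q$ evaluations, given $A$, an arbitrary maximal chain, and the string assigned by a description of length $b$. Then*

$$b\ \ge\ n\log\frac{n}{\log q}-7n.$$

*In particular, $b\ge(1-o(1))\,n\log n$ if $q$ is polynomial in $n$.*

*Proof* The bound is trivial for $q>2^{n/2}$. Otherwise put $h=\lfloor n/\log q\rfloor$ and $k=n-h$. Then $2\le h\le n/\log n\le k$, so the construction applies. Let $a(\tau)$ be the string assigned to $(L_\tau,\mathscr C)$.

Choose $2n^2$ independent sequences of random choices. For each string $a$ of the form $a(\tau)$ and each $y\in Y$, run the algorithm once with each sequence, using $a$, $f_0$ and $w_y$. Let $Q(a,y)$ be the set of vectors evaluated in these runs. It is well defined because $A$, $\mathscr C$ and $f_0$ do not depend on $\tau$. Moreover,

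$$|Q(a,y)|\le2n^2q\le q^4.$$

By Lemma 2, a given pair $(\tau,y)$ satisfies $Z_{\tau,y}\notin Q(a(\tau),y)$ with probability at most $(2/3)^{2n^2}<n^{-n}$. There are at most $h^{k+1}\le n^n$ pairs. As in Adleman's argument [1], we can therefore fix the sequences so that

$$Z_{\tau,y}\in Q(a(\tau),y)\qquad\text{for all }\tau\text{ and }y.$$

The $h$ rows $Z_{\tau,y}$, $y\in Y$, determine $\tau$. So each string is assigned to at most $q^{4h}$ surjections. There are at least $h^{k-h}$ surjections, since we may fix $\tau$ bijectively on $h$ elements and choose the rest freely. Hence $2^bq^{4h}\ge h^{n-2h}$, that is,

$$b\ge n\log h-2h\log h-4h\log q.$$

Finally, $\log h\ge\log(n/\log q)-1$ and $h\log h\le h\log q\le n$. ∎

## 4 Completing the reduction to Edmonds-Giles polyhedra

A poset on $2n$ vertices can carry $\Theta(n^2)$ bits of information. Nevertheless, the bound of Theorem 3 is attained up to a factor $2+o(1)$.

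**Theorem 4** *Let $L$ be a simple lattice whose digraph has $\gamma$ components. Given an arbitrary maximal chain, the order on $V$ can be computed deterministically in polynomial time, with at most $8n^2$ evaluations and at most*

$$2n+(2\gamma-2)(\lceil\log n\rceil+2)\ \le\ 2n\log n+O(n)$$

*comparisons. If $\gamma=1$, no comparison is needed.*

We adapt the backward scan by which Bixby, Cunningham and Topkis [2] compute the poset of an extreme point of a polymatroid. Their scan has an exact test for ideals, whereas evaluations give only a test with false positives. The main point is that these errors are confined to $2\gamma-2$ pairs of vertices. To prove this, we contract cycles in the manner of Edmonds' branching algorithm [4].

Say that a triple $u\prec v\prec u'$ *leaves* $U\subseteq V$ if $u,u'\in U$ and $v\notin U$.

**Lemma 3** *There is a set $\mathscr T$ of at most $2\gamma-2$ triples such that every closed set other than $\emptyset$ and $V$ is left by a triple in $\mathscr T$.*

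*Proof* Start with the partition of $V$ into components, and repeat the following while there are at least two blocks. Give each block that has no triple yet a triple that leaves it; one exists by Observation 1(a). Let each block point to the block containing the middle vertex of its triple. Every block points to a different block, so there is a directed cycle of length at least two. Merge its blocks into a new block.

At most $2\gamma-1$ blocks ever occur, and the last one, $V$, receives no triple. Let $\mathscr T$ consist of all triples chosen.

Suppose no triple in $\mathscr T$ leaves the closed set $U$. Initially, $U$ is a union of blocks. If $U$ is a union of blocks and contains one block of a cycle, then it contains the middle vertex of that block's triple, and hence the next block. It thus contains the whole cycle. By induction, $U$ is a union of blocks of the final partition, so $U\in\{\emptyset,V\}$. ∎

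The set $\mathscr T$ is used only in the analysis.

### 4.1 Recovering the order

The algorithm works in stages $t=1,\dots,N$. In stage $t$, the order on $P_{t-1}$ is known. We put $p=p_t$ and have to find

$$D=\{v\mid v\prec p\}\subseteq P_{t-1}.$$

Call an ideal $I\subseteq P_{t-1}$ *good* if $D\subseteq I$, or equivalently if $I+p$ is an ideal. Call an ideal $I\subsetneq P_{t-1}$ *plausible* if $\delta(I+p)$ is a row, but is not the cut of an ideal contained in $P_{t-1}$. By Observation 1(c), plausibility can be tested in polynomial time with one evaluation.

If $I$ is plausible, then $\delta(I+p)\ne0$. So there is a unique ideal $J(I)$ with this cut, and $J(I)\not\subseteq P_{t-1}$.

**Lemma 4**

(a) *Every good ideal $I\subsetneq P_{t-1}$ is plausible.*

(b) *A plausible ideal $I$ is good if and only if $J(I)\subseteq P_t$. This can be decided with at most one comparison.*

(c) *Let $I$ be good and let $r$ be maximal in $I$. If $I-r$ is plausible but not good, then some triple in $\mathscr T$ begins with $r\prec p$.*

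*Proof* (a) The ideal $I+p$ is neither $\emptyset$ nor $V$. By simplicity, no other ideal has the same cut.

(b) If $I$ is good, then $J(I)=I+p\subseteq P_t$. Conversely, let $J=J(I)\subseteq P_t$. Then $p\in J$, and $J-p=J\cap P_{t-1}$ is an ideal with cut $\delta(I)$. Simplicity gives $J-p=I$, so $I$ is good. For $t<N$, the condition is a comparison of the rows $\delta(I+p)$ and $\delta(P_t)$. For $t=N$ it always holds.

(c) Since $I$ is good and $I-r$ is not, we have $r\prec p$. Put

$$S=I-r+p,\qquad J=J(I-r),\qquad U=J\setminus S.$$

As $\delta(J)=\delta(S)$, the difference of the incidence vectors of $J$ and $S$ is constant on each component of $G$. Hence $U$ is closed. Also $U\ne V$, because $p\in S$.

Suppose $r\notin J$. Then $p\notin J$, and $U=J\setminus(I+p)$ is a difference of ideals. By Observation 1(a), it is empty. Hence $J\subseteq S-p\subseteq P_{t-1}$, contrary to plausibility. Therefore $r\in U$.

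By Lemma 3, some triple $u\prec v\prec u'$ in $\mathscr T$ leaves $U$. Since $u'\in J$, we have $v\in J\setminus U\subseteq I+p$. As $I+p$ is an ideal, it contains $u$ too. The only element of $U$ in $I+p$ is $r$, so $u=r$. The only element of $I+p$ strictly above $r$ is $p$, so $v=p$. ∎

*Proof of Theorem 4* In stage $t$ we keep a set of *marked* vertices. It is initially empty and always contained in $D$.

A *scan* starts with $I=P_{t-1}$ and considers $p_{t-1},\dots,p_1$ in turn. It deletes $p_l$ from $I$ if $p_l$ is unmarked, $p_l$ is maximal in $I$, and $I-p_l$ is plausible. This produces ideals

$$P_{t-1}=I_0\supset I_1\supset\dots\supset I_j,$$

of which the good ones form a nonempty initial segment. If $j>0$, we test whether $I_j$ is good by Lemma 4(b).

Suppose first that $I_j$ is good. We claim that $I_j=D$, which ends the stage. Otherwise, choose $p_l\in I_j\setminus D$ with $l$ largest, and let $I$ be the current ideal when $p_l$ was considered. All elements of $I$ with index above $l$ belong to $I_j$, and hence to $D$. None of them is above $p_l$, since $D$ is an ideal. So $p_l$ was maximal in $I$, and it was unmarked. Moreover, $I-p_l$ was good, and thus plausible by Lemma 4(a). The scan would have deleted $p_l$, a contradiction.

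If $I_j$ is not good, the scan has *failed*. Binary search with at most $\lceil\log N\rceil$ comparisons finds an index $i$ such that $I_{i-1}$ is good and $I_i=I_{i-1}-r$ is not. Then $r\in D$. We mark $r$ and start a new scan.

By Lemma 4(c), the pair $(r,p)$ begins a triple in $\mathscr T$. No pair occurs twice, because marked vertices are never deleted. So at most $2\gamma-2$ scans fail over all stages together.

There are thus at most $N+2\gamma-2\le4n$ scans, each with at most $2n$ evaluations. The number of comparisons is at most $N+(2\gamma-2)(1+\lceil\log N\rceil)$, where $N\le2n$. If $\gamma=1$, no scan can fail, and the comparisons may be omitted. ∎

The algorithm uses evaluations only to learn whether a vector is a row. The answers to its comparisons therefore form a description in the sense of Theorem 3. For simple lattices, the least length of a description that permits polynomial-time optimization thus lies between $(1-o(1))\,n\log n$ and $(2+o(1))\,n\log n$.

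For a single program, where comparisons may depend on $f$ and $w$, a logarithmic gap remains. With polynomially many evaluations, Theorem 2 requires $n-O(\log n)$ comparisons, while Theorem 4 uses $O(n\log n)$.

*Repeated rows.* Our lower bounds apply to the class of Theorem 1, since simple lattices satisfy $(*)$. Polynomial-time optimization does not extend to that class if an evaluation returns the binding, that is, the least, right-hand side of a repeated row.

To see this, take the product of chains $L=\{0,1,2\}^E$ with $\chi(\sigma)_e=[\sigma_e=1]$. It satisfies (C1)–(C3) and $(*)$. For $\emptyset\ne X\subseteq E$, let $\sigma^X$ be $1$ on $X$ and $2$ elsewhere, and put

$$f(\sigma)=\sum_{e\in X}[\sigma_e=2]+\sum_{e\notin X}[\sigma_e=0]-[\sigma\ge\sigma^X].$$

This function is submodular, and it stays so when $f(m)$ and $f(M)$ are lowered to $0$. Its only negative value is $f(\sigma^X)=-1$. Every row has a representative on which both sums vanish, so evaluating a row $Z$ returns $-[Z=X]$. Deciding whether $x=0$ is feasible requires distinguishing these functions from $f\equiv0$. This takes $\Omega(2^n)$ evaluations, although the lattice is completely known.
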